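# On Simultaneous Minimax Estimation: Price of the Plug-in Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random vector $x$ is estimated from $n$ observations. The joint mean is known, the joint covariance matrix belongs to a convex compact set, and the distribution is otherwise arbitrary. In this model every linear function $Ax$ has an affine estimate that is minimax in the mean square among all Borel estimates. We ask within what factor a single estimate $\hat x$ can make $A\hat x$ minimax for all $A$ at once. In the worst case over all models with $n$ observations, this factor is of order $n$ for affine estimates. A nonlinear estimate always achieves $O(n/\log^2 n)$, while in some models no estimate does better than $n^{1-o(1)}$. If the observations are known to be uncorrelated, the worst-case order is $\sqrt n$ for both classes. The upper bounds extend to the general uncertain-stochastic model and to Hilbert-valued signals, with the minimax affine risk as the benchmark.

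## 1 Introduction

Pankov, Platonov and Siemenikhin [1] estimate a prescribed parametric function by solving a dual problem for the least favourable covariance matrix; see also [2]. For purely stochastic models with a convex compact set of covariances, they obtain an affine estimate that is minimax among all Borel ones. They also treat a linear image of an infinite-dimensional signal observed through finitely many functionals.

The dual problem depends on the function being estimated, so a new function calls for a new estimator. It is natural to ask whether one may estimate the signal once and substitute the result into whichever function is needed later. This plug-in principle is known to work in several situations:

- in classical regression it is exact for linear unbiased estimates, by the Gauss–Markov theorem;
- it is exact when the set of covariances has a greatest element, a case singled out in [1];
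- in set-membership models, any point consistent with the data and the constraints is optimal within a factor of 4 in squared error, for all linear functions at once [3];
- in Gaussian noise, wavelet shrinkage is nearly minimax for many losses simultaneously over classical smoothness classes [4].

The closest general results we know concern the cost of linearity in deterministic optimal recovery. With $n$ observations this cost is $O(n)$ in squared error [5, 6], by the projection theorems of Kadec–Snobar and Garling–Gordon [7, 8]. Our affine benchmark, Theorem 1, adapts these arguments. In the deterministic setting, however, a nonlinear estimate reduces the cost to a constant.

We show that under covariance uncertainty the picture is different. Although nonlinear estimates give no gain for any single function, they improve the worst-case plug-in factor from $n$ to $O(n/\log^2 n)$ (Theorem 2). They cannot improve it by any power of $n$ (Theorem 3). These two theorems are the main contribution. Their bounds differ by a factor $O(2^{\sqrt{\log n}})$, and we do not close this gap. For uncorrelated observations we find the exact order (Theorem 4).

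## 2 Model description

Below, $A^*$ is the transpose, $A^+$ the pseudoinverse, $\|\cdot\|$ the Euclidean norm, and $e_j$ a coordinate vector. Inequalities between symmetric matrices refer to the positive-semidefinite order. Logarithms are binary, and $c,C$ denote positive absolute constants.

Let $z=\mathrm{col}[x,y]$, where $x\in\mathbf R^m$ is unknown and $y\in\mathbf R^n$ is observed. After the known mean is subtracted, the *a priori* information is

$$
\mathbf E\{z\}=0,\qquad \mathbf E\{zz^*\}=R=\begin{pmatrix}R_x&R_{xy}\\ R_{yx}&R_y\end{pmatrix}\in\mathcal R. \tag{1}
$$

Here $\mathcal R$ is a nonempty convex compact set of positive-semidefinite matrices, which may be singular. By $\mathcal P$ we denote the class of all distributions satisfying (1). As in [1], the matrix

$$F(R)=R_{xy}R_y^+$$

is called the *LSM-operator* (least squares operator) of $R$.

Let $L$ be the sum of the ranges of the matrices $R_y$, $R\in\mathcal R$. Then $y\in L$ almost surely, and by convexity some $R_y$ is nonsingular on $L$.

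## 3 Problem statement

For a matrix $A$ with $m$ columns, the minimax risk of estimating $Ax$ is

$$
v(A)=\inf_f\ \sup_{\mathbf P\in\mathcal P}\mathbf E_{\mathbf P}\|Ax-f(y)\|^2,
$$

where $f$ runs over all Borel maps. Theorem 5 of [1], applied to $\mathrm{col}[Ax,y]$, states that the infimum is attained by a linear map $G_A$:

$$
\mathbf E_{\mathbf P}\|Ax-G_Ay\|^2\le v(A)\qquad\text{for all }\mathbf P\in\mathcal P. \tag{2}
$$

**Definition 1** *The plug-in factor $\rho(g)$ of a Borel estimator $g:\mathbf R^n\to\mathbf R^m$ is the least $\rho\ge0$ such that*

$$
\sup_{\mathbf P\in\mathcal P}\mathbf E_{\mathbf P}\|Ax-Ag(y)\|^2\le\rho\,v(A)\qquad\text{for all }A. \tag{3}
$$

*If no such number exists, $\rho(g)=\infty$.*

Equivalently, $g$ is minimax within the factor $\rho(g)$ under every quadratic loss.

**Definition 2** *The infima of $\rho(g)$ over affine and over Borel estimators are denoted by $\rho_{\rm aff}(\mathcal R)$ and $\rho(\mathcal R)$. Their suprema over all $m$ and all models (1) with $n$ observations are denoted by $\rho_{\rm aff}(n)$ and $\rho(n)$.*

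## 4 Main results

### 4.1 Affine estimators

We replace the dual problem of [1] by one that does not involve $A$:

$$
\overline R\in\arg\max_{R\in\mathcal R}\det\left(R_y|_L\right). \tag{4}
$$

**Theorem 1**

1) *In every model (1), the LSM-operator $F(\overline R)$ has plug-in factor at most $(1+\sqrt n)^2$.*

2) *For every $n\ge2$ there is a model with $\rho_{\rm aff}(\mathcal R)\ge(\sqrt{n/2}-1)^2$ and $\rho(\mathcal R)\le9$.*

Thus $\rho_{\rm aff}(n)$ is of order $n$. Moreover, the optimality of affine estimators expressed by (2) can fail by a factor of order $n$ when all functions must be served at once.

### 4.2 Borel estimators

**Theorem 2** *In every model (1) and for every odd $k\ge1$,*

$$
\sqrt{\rho(\mathcal R)}\le2+\frac1k\sqrt{2n+2(1+\sqrt2)^{2k}}. \tag{5}
$$

*In particular, $\rho(n)\le Cn/\log^2n$ for $n\ge2$.*

The estimator splits $y$ into two parts. One is processed by $F(\overline R)$, and the other by an LSM-operator selected by the data. The splitting comes from a convex program with exponentially many variables, so no computational efficiency is claimed.

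**Theorem 3** *For every sufficiently large $n$ there is a model (1), with $m\le2^{C\log^2n}$, in which*

$$
\rho(\mathcal R)\ge\frac{c\,n}{2^{\sqrt{\log n}}\,\log^2n}.
$$

*This holds even if (3) is required only for the whole vector $x$ and for its individual coordinates.*

Together, Theorems 1–3 give

$$
\rho(n)=n^{1-o(1)},\qquad \rho(n)/\rho_{\rm aff}(n)\to0 .
$$

### 4.3 Uncorrelated observations

**Theorem 4**

1) *If $R_y$ is diagonal for every $R\in\mathcal R$, then $\rho_{\rm aff}(\mathcal R)\le(1+\sqrt2\,n^{1/4})^2$.*

2) *For every $n$ there is such a model, with $m=n$, in which $\rho(\mathcal R)\ge\sqrt n/4$.*

Hence a factor of order larger than $\sqrt n$ requires uncertainty in the correlations between the observations.

The general upper bounds are proved in Section 5 and extended in Section 6. The models of Theorems 1, 3 and 4 are constructed in Section 7.

## 5 Design of the estimators

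### 5.1 Splitting the observation vector

We may replace $\mathbf R^n$ by $L$. Indeed, the bounds of Theorem 1, Theorem 4 and (5) increase with $n$, and the case $L=\{0\}$ is trivial. After a linear change of the observations, $\overline R_y=I$. For $R\in\mathcal R$, the derivative of $\det((1-s)I+sR_y)$ at $s=0$ is nonpositive by (4). This gives the Kiefer–Wolfowitz inequality [9]

$$
\operatorname{tr}R_y\le n,\qquad R\in\mathcal R. \tag{6}
$$

Let $\mathcal P_y$ be the class of all distributions of $y$, centered or not, with $\mathbf E\{yy^*\}=R_y$ for some $R\in\mathcal R$. Put

$$
\mathcal B=\{b\in\mathbf R^n:\ bb^*\le R_y\ \text{for some }R\in\mathcal R\}.
$$

This set is compact and symmetric. It is convex because $\mathcal R$ is convex and $b\mapsto bb^*$ is matrix-convex. It contains the Euclidean unit ball, so it is the unit ball of a norm $\|\cdot\|_{\mathcal B}\le\|\cdot\|$.

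If $y$ has a distribution in $\mathcal P_y$ and $\zeta$ is a square-integrable scalar variable, then $(u^*\mathbf E\{\zeta y\})^2\le\mathbf E\zeta^2\cdot u^*R_yu$ for all $u$. Therefore

$$
\|\mathbf E\{\zeta y\}\|_{\mathcal B}\le(\mathbf E\zeta^2)^{1/2}. \tag{7}
$$

For each $b$ choose $R(b)\in\mathcal R$ with $bb^*\le\|b\|_{\mathcal B}^2R(b)_y$. The admissible pairs $(b,R)$ form a closed set and $\mathcal R$ is compact, so the choice can be made Borel and constant on open rays. Put

$$\overline F=F(\overline R),\qquad h(b)=F(R(b))\,b.$$

Under the covariance $R$, the vector $x-F(R)y$ is uncorrelated with $y$. Hence (2) implies

$$
\operatorname{tr}\{(AF(R)-G_A)R_y(AF(R)-G_A)^*\}\le v(A).
$$

Taking $R=\overline R$ and $R=R(b)$, we obtain

$$
\operatorname{tr}\{(A\overline F-G_A)(A\overline F-G_A)^*\}\le v(A),\qquad
\|Ah(b)-G_Ab\|^2\le\|b\|_{\mathcal B}^2\,v(A). \tag{8}
$$

**Lemma 1** *For a Borel map $\varphi:\mathbf R^n\to\mathbf R^n$, the estimator*

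$$g(y)=h(\varphi(y))+\overline F(y-\varphi(y))$$

*satisfies*

$$
\sqrt{\rho(g)}\le1+\sup_{\mathcal P_y,\ \|u\|=1}\Big[\big(\mathbf E\|\varphi(y)\|_{\mathcal B}^2\big)^{1/2}+\big(\mathbf E\,(u^*(y-\varphi(y)))^2\big)^{1/2}\Big].
$$

*Proof.* Writing $\varphi$ for $\varphi(y)$, we have

$$
A(x-g(y))=(Ax-G_Ay)-(Ah(\varphi)-G_A\varphi)-(A\overline F-G_A)(y-\varphi).
$$

Apply Minkowski's inequality. The first term is bounded by (2), and the second by the second inequality in (8). For the third, treat each row of $A\overline F-G_A$ as a multiple of a unit vector $u^*$ and use the first inequality in (8). ∎

*Proof of Theorem 1, part 1.* Take $\varphi=0$ and use (6). ∎

*Proof of Theorem 4, part 1.* Here the normalization only deletes and rescales coordinates, so the matrices $R_y$ remain diagonal. Let $\mu_j=\max_{R\in\mathcal R}(R_y)_{jj}$. Diagonality gives $\|e_j\|_{\mathcal B}^2\le1/\mu_j$.

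Define a linear estimator by $Fe_j=h(e_j)$ if $\mu_j>\sqrt n$, and $Fe_j=\overline Fe_j$ otherwise. By (6) and (8), each of the two groups of indices contributes at most $\sqrt n\,v(A)$ to

$$
\mathbf E\|(AF-G_A)y\|^2=\sum_j(R_y)_{jj}\|(AF-G_A)e_j\|^2 .
$$

Minkowski's inequality and (2) finish the proof. ∎

### 5.2 Reduction to a convex program

Fix a finite $n^{-1/2}$-net $\mathcal N$ of the Euclidean unit sphere, consisting of unit vectors. Let $t(y)\in\mathcal N$ be a point nearest to $y/\|y\|$, with ties resolved by a fixed ordering and $t(0)$ arbitrary. For $\tilde y=\|y\|\,t(y)$, inequality (6) gives

$$
\mathbf E\|y-\tilde y\|^2\le1. \tag{9}
$$

To a distribution in $\mathcal P_y$ assign the weights

$$\lambda_t=\mathbf E\{\|y\|^2\,\mathbf 1[t(y)=t]\},\qquad t\in\mathcal N,$$

and let $\Lambda$ be the set of all such weight vectors. For $\lambda\in\Lambda$ and any real numbers $d_t$,

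$$
\sum_t\lambda_t\le n,\qquad
\Big\|\sum_t\lambda_td_t\,t\Big\|_{\mathcal B}\le2\Big(\sum_t\lambda_td_t^2\Big)^{1/2}. \tag{10}
$$

The first inequality is (6). For the second, take $\zeta=\|y\|d_{t(y)}$. Then $\mathbf E\zeta^2=\sum\lambda_td_t^2$ and

$$\sum_t\lambda_td_t\,t=\mathbf E\{\zeta y\}+\mathbf E\{\zeta(\tilde y-y)\},$$

so (7) and (9) apply.

We seek a splitting of the form $\varphi(y)=\|y\|\varphi_{t(y)}$, with $\varphi_t\in\mathbf R^n$. Put

$$
J(\varphi;\lambda,u)=\sum_t\lambda_t\Big[\|\varphi_t\|_{\mathcal B}^2+(u^*(t-\varphi_t))^2\Big].
$$

**Lemma 2** *For every odd $k\ge1$ there are vectors $\varphi_t$ such that, for all $\lambda\in\Lambda$ and $\|u\|=1$,*

$$
J(\varphi;\lambda,u)\le K_k:=\frac{n+(1+\sqrt2)^{2k}}{k^2}.
$$

*Proof of Theorem 2.* For these vectors, (9) shows that the supremum in Lemma 1 is at most $1+\sqrt{2K_k}$. This is (5). For $n\ge6$, take the largest odd $k$ with $(1+\sqrt2)^{2k}\le n$. Then $k\ge c\log n$ and $\sqrt{\rho(\mathcal R)}\le2+2\sqrt n/k$. For $2\le n<6$, take $k=1$. ∎

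### 5.3 Proof of Lemma 2

*Step 1: the dual problem.* The functions $J(\cdot\,;\lambda,u)$ are convex and continuous on the convex compact set

$$\mathcal C=\{\varphi:\ \|\varphi_t\|_{\mathcal B}\le1\text{ for all }t\}.$$

By the minimax theorem [10], it suffices to show that every finite convex combination $\sum_ip_iJ(\cdot\,;\lambda^i,u_i)$ has minimum at most $K_k$ on $\mathcal C$.

Fix such a combination, with all $p_i>0$. Put $\pi_{it}=p_i\lambda^i_t$ and $\nu_t=\sum_i\pi_{it}$. For the points with $\nu_t=0$, set $\varphi_t=0$ and discard them.

Let $\varphi$ minimize the combination without constraints. The problem separates over $t$, and comparison with $\varphi_t=0$ gives $\|\varphi_t\|_{\mathcal B}\le1$. Thus $\varphi\in\mathcal C$. With $c_{it}=u_i^*(t-\varphi_t)$, the minimum equals $K=K'+K''$, where

$$
K'=\sum_{i,t}\pi_{it}c_{it}^2,\qquad K''=\sum_t\nu_t\|\varphi_t\|_{\mathcal B}^2 .
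$$

By optimality, $w_t=\nu_t^{-1}\sum_i\pi_{it}c_{it}u_i$ is a subgradient of $\frac12\|\cdot\|_{\mathcal B}^2$ at $\varphi_t$. Hence

$$
w_t^*\varphi_t=\|\varphi_t\|_{\mathcal B}^2,\qquad |w_t^*b|\le\|\varphi_t\|_{\mathcal B}\|b\|_{\mathcal B}\quad\text{for all }b. \tag{11}
$$

Writing $t=(t-\varphi_t)+\varphi_t$, we get

$$
\sum_t\nu_t\,w_t^*t=K'+K''=K. \tag{12}
$$

*Step 2: an operator that contracts every norm.* Let $\alpha_i=(\sum_t\lambda_t^ic_{it}^2)^{1/2}$. Put $d_{it}=c_{it}/\alpha_i$, with $d_{it}=0$ if $\alpha_i=0$. Then $\sum_t\lambda_t^id_{it}^2\le1$.

Consider families $(f_i)$ and $(\psi_t)$ of vectors in $\mathbf R^n$, with inner products $\langle\cdot,\cdot\rangle$ weighted by $p_i$ and $\nu_t$ respectively. The operators

$$
(Tf)_t=\frac1{\nu_t}\sum_i\pi_{it}d_{it}f_i,\qquad (T^*\psi)_i=\sum_t\lambda_t^id_{it}\psi_t
$$

are adjoint. For any norm $N$ on $\mathbf R^n$, the Jensen and Cauchy–Schwarz inequalities give, respectively,

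$$
\begin{aligned}
\sum_t\nu_tN((Tf)_t)^2&\le\sum_{i,t}\pi_{it}d_{it}^2N(f_i)^2\le\sum_ip_iN(f_i)^2,\\
\sum_ip_iN((T^*\psi)_i)^2&\le\sum_{i,t}p_i\lambda_t^iN(\psi_t)^2=\sum_t\nu_tN(\psi_t)^2 .
\end{aligned} \tag{13}
$$

Taking the Euclidean norm shows that the singular values of $T$ lie in $[0,1]$.

Now fix $f_i=\alpha_iu_i$ and $\psi_t=t$. Then

$$w=Tf,\qquad \langle f,f\rangle=K',\qquad \langle\psi,\psi\rangle\le n.$$

By (10), $\|(T^*\psi)_i\|_{\mathcal B}\le2$ for every $i$. Repeated use of (13) with $N=\|\cdot\|_{\mathcal B}$, followed by (11), yields

$$
|\langle w,(TT^*)^j\psi\rangle|\le2\sqrt{K''},\qquad j\ge1. \tag{14}
$$

By (12), the quantity to be bounded is the missing term $j=0$.

*Step 3: polynomial approximation.* We use a polynomial familiar from iterative methods for ill-posed linear equations [11]. Let $\tau_k$ be the Chebyshev polynomial, $\tau_k(\cos\vartheta)=\cos k\vartheta$. For odd $k$,

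$$
\frac{(-1)^{(k-1)/2}}{k}\,\tau_k(s)=s\,(1-q(s^2)),\qquad q(s)=\sum_{j\ge1}q_js^j .
$$

The absolute values of the coefficients of $\tau_k$ sum to $\frac12[(1+\sqrt2)^k+(1-\sqrt2)^k]$. Therefore

$$\sum_j|q_j|\le\frac{(1+\sqrt2)^k}{2k}.$$

Since $|\tau_k|\le1$ on $[0,1]$, the operator $T^*(I-q(TT^*))$ has norm at most $1/k$. From (12) and (14),

$$
\begin{aligned}
K&=\langle f,\,T^*(I-q(TT^*))\psi\rangle+\sum_{j\ge1}q_j\langle w,(TT^*)^j\psi\rangle\\
&\le\frac{\sqrt n}{k}\sqrt{K'}+\frac{(1+\sqrt2)^k}{k}\sqrt{K''}\ \le\ \sqrt{K_k}\,\sqrt K .
\end{aligned}
$$

Hence $K\le K_k$. ∎

## 6 Uncertain-stochastic and infinite-dimensional models

The construction uses only second moments and does not depend on $m$. It therefore applies to the two other models of [1].

In the *uncertain-stochastic model*, $y=\Psi_0\theta_0+\Psi\theta_1$, where $\theta_0$ is unrestricted. The mean of $\theta_1$ lies in a compact set symmetric about $m_0$, and its covariance lies in a compact set. A function $\Phi_0\theta_0+\Phi\theta_1$ is called estimable if $\Phi_0=\Phi_0\Psi_0^+\Psi_0$.

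In the *infinite-dimensional model*, $y=B\xi+\varepsilon\in\mathbf R^n$, where $\xi$ takes values in a separable Hilbert space and $B$ is bounded. The elements $\xi$ and $\varepsilon$ are centered and independent. The covariance of $\varepsilon$ lies in a convex compact set. That of $\xi$ lies in a convex, trace-bounded set closed in the weak operator topology.

**Corollary 1**

1) *In the uncertain-stochastic model, let $n_0=n-\operatorname{rank}\Psi_0\ge2$. There are Borel estimates $\hat\theta_0,\hat\theta_1$ such that, for every estimable function, the maximal risk of $\Phi_0\hat\theta_0+\Phi\hat\theta_1$ is at most $Cn_0/\log^2n_0$ times the minimax affine risk.*

2) *In the infinite-dimensional model with $n\ge2$, there is a Borel estimate $\hat\xi$ such that, for every bounded operator $A$ into a separable Hilbert space, the maximal risk of $A\hat\xi$ is at most $Cn/\log^2n$ times the minimax linear risk for $A\xi$.*

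*Proof.* 1) Put

$$Q=I-\Psi_0\Psi_0^+,\qquad x=\theta_1-m_0,\qquad y'=Q(y-\Psi m_0)=Q\Psi x.$$

The vector $y'$ lies in a space of dimension $n_0$. Let $\mathcal R$ be the convex hull of the possible second-moment matrices of $\mathrm{col}[x,y']$, and let $g$ be the estimator of Theorem 2. Its risk bound also holds for noncentered distributions with second moments in $\mathcal R$. Indeed, (2) depends only on these moments, and $\mathcal P_y$ allows a nonzero mean.

Set $\hat\theta_1=m_0+g(y')$ and $\hat\theta_0=\Psi_0^+(y-\Psi\hat\theta_1)$. The plug-in error is $A(x-g(y'))$, where $A=\Phi-\Phi_0\Psi_0^+\Psi$.

By Theorem 2 of [1], a minimax affine estimate has the form $\Phi m_0+F(y-\Psi m_0)$ with $F\Psi_0=\Phi_0$. Its error is $Ax-Fy'$. Its risk is linear in the second moments, so its maximal risk is at least $v(A)$.

2) The matrices $R_y=BR_\xi B^*+R_\varepsilon$ form a convex compact set. Repeat Section 5 with $x=\xi$ and $F(R)=R_\xi B^*R_y^+$. In (2), replace $v(A)$ by any number larger than the minimax linear risk. Only finitely many of the choices $R(b)$ enter the estimator, so it is Borel. ∎

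## 7 Examples

Each model below is specified by finitely many symmetric distributions, and $\mathcal R$ is the convex hull of their covariance matrices. The risk of a linear estimator is linear in $R$, so it suffices to bound it at these distributions.

Under a symmetric distribution, replacing $g$ by its odd part $g^\circ(y)=\frac12(g(y)-g(-y))$ does not increase any quadratic risk. This follows from convexity and the identity

$$x-g^\circ(y)=\tfrac12\big[(x-g(y))-(-x-g(-y))\big].$$

### 7.1 Affine and nonlinear estimators: Theorem 1, part 2

Choose unit vectors $b_1,\dots,b_m\in\mathbf R^n$ whose convex hull contains the ball of radius $1/2$ about the origin. Include among them all the vectors $n^{-1/2}(\pm1,\dots,\pm1)^*$. Take the distributions $z=\pm\,\mathrm{col}[e_j,b_j]$ with equiprobable signs.

In these coordinates $\|y\|_{\mathcal B}\le2\|y\|$ and $\mathbf E\|y\|^2=1$. Apply Lemma 1 with $\varphi(y)=y$, for which its bound does not depend on the coordinates. This gives $\rho(\mathcal R)\le9$.

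Now let an affine estimator satisfy (3) with a finite $\rho$. Since $z$ is centered, its constant term may be dropped. Let $F$ be its matrix, with rows $f_l^*$.

For $B=(b_1,\dots,b_m)$ we have $Bx=y$ almost surely. Thus $v(B)=0$, which forces $BF=I$. For every sign vector $s\in\{\pm1\}^m$, the zero estimate gives $v(s^*)\le1$. Hence $|s^*(e_j-Fb_j)|\le\sqrt\rho$ for all $s$ and $j$, and so

$$\sum_l|f_l^*b_j|\le1+\sqrt\rho.$$

Average this over the $2^n$ normalized sign vectors $b_j$. Khintchine's inequality with the constant $1/\sqrt2$ [12] gives

$$
1+\sqrt\rho\ \ge\ \frac1{\sqrt{2n}}\sum_l\|f_l\|\ \ge\ \frac1{\sqrt{2n}}\sum_lf_l^*b_l=\frac{\operatorname{tr}(BF)}{\sqrt{2n}}=\sqrt{n/2}.\qquad∎
$$

### 7.2 Uncorrelated observations: Theorem 4, part 2

Let $a=n^{1/4}$. Under $\mathbf P_j$, $j=1,\dots,n$, let $x=y=\pm ae_j$ with probability $1/(2a^2)$ each, and $x=y=0$ otherwise. Under $\mathbf P_0$, let $x=0$ and let $y$ be uniform on the $2n$ points $\pm ae_j$. All the matrices $R_y$ are diagonal.

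The zero estimate gives $v(I)\le1$. The estimate $y_j$ of $x_j$ gives $v(e_j^*)\le a^2/n=a^{-2}$.

Let $g$ satisfy (3), and put $\gamma_j=e_j^*g^\circ(ae_j)/a$. The pairs $(A,\mathbf P)=(e_j^*,\mathbf P_j)$ and $(I,\mathbf P_0)$ give

$$
(1-\gamma_j)^2\le\rho/a^2,\qquad \frac1n\sum_j\gamma_j^2\le\rho/a^2 .
$$

For some $j$, both $|\gamma_j|$ and $|1-\gamma_j|$ are therefore at most $\sqrt\rho/a$. Hence $\rho\ge a^2/4=\sqrt n/4$. ∎

### 7.3 A model built from subspaces: Theorem 3

We construct a model in which each coordinate of $x$ can be estimated very accurately. Yet each observation is compatible with at least $n$ different positions of the single nonzero coordinate.

Let $r=\lceil\log n\rceil$. Let $\mathcal U$ and $\mathcal V$ be the sets of subspaces of $\mathbb F_2^{2r+1}$ of dimensions $r$ and $r+1$. Each set has at most $2^{r(2r+1)}$ elements. Put $D=2^{r+1}-1\ge n$. Then:

- every $U\in\mathcal U$ lies in exactly $D$ members of $\mathcal V$;
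- every $V\in\mathcal V$ contains exactly $D$ members of $\mathcal U$;
- two distinct members of $\mathcal U$ lie in at most one common $V$, namely their sum.

**Lemma 3** *For sufficiently large $n$ there are vectors $a_U,b_V\in\mathbf R^n$ such that, for all $U\in\mathcal U$ and $V\in\mathcal V$,*

$$
\big|a_U^*b_V-\mathbf 1[U\subset V]\big|\le\delta:=C\,2^{\frac12\sqrt{\log n}}\ \frac{\log n}{\sqrt n}.
$$

Entrywise polynomials and random projections are standard tools for approximate rank [13]. Approximation of subspace intersection matrices is studied in communication complexity [14]. We give a direct proof of the small-error form needed here.

*Proof.* The number $s(U,V)=2^{-r}\#(U\cap V)$ belongs to $\{1,\frac12,\frac14,\dots\}$, and it equals 1 exactly when $U\subset V$. Put $k=\lceil\sqrt{\log n}\,\rceil$ and

$$
\Pi(s)=\prod_{j=1}^k\frac{s-2^{-j}}{1-2^{-j}}=\sum_{l=0}^k\beta_ls^l .
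$$

Then $\Pi(1)=1$, and $\Pi$ vanishes at $2^{-1},\dots,2^{-k}$. Since $\prod_j(1-2^{-j})\ge1/4$, we also have $|\Pi(s)|\le4\cdot2^{-k(k+1)/2}$ on $[0,2^{-k}]$. Thus

$$
\big|\Pi(s(U,V))-\mathbf 1[U\subset V]\big|\le4/\sqrt n. \tag{15}
$$

Let $\chi_U,\chi_V$ be the real indicator vectors of the subspaces, scaled to unit length. Then $s(U,V)=\sqrt2\,\chi_U^*\chi_V$. The coefficients $\beta_l$ alternate in sign, so

$$
\Gamma:=\sum_l|\beta_l|2^{l/2}=\prod_{j=1}^k\frac{\sqrt2+2^{-j}}{1-2^{-j}}\le4e^{1/\sqrt2}\,2^{k/2}.
$$

With $\omega_l=|\beta_l|2^{l/2}/\Gamma$, the unit vectors

$$
\tilde a_U=\bigoplus_l\operatorname{sign}(\beta_l)\sqrt{\omega_l}\,\chi_U^{\otimes l},\qquad
\tilde b_V=\bigoplus_l\sqrt{\omega_l}\,\chi_V^{\otimes l}
$$

satisfy $\Gamma\,\tilde a_U^*\tilde b_V=\Pi(s(U,V))$.

By the Johnson–Lindenstrauss lemma [15], any $M\ge2$ unit vectors can be mapped into $\mathbf R^n$ with all inner products changed by at most $C\sqrt{(\log M)/n}$, provided this number is at most $1/2$. Here $\log M=O(\log^2n)$.

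Let $b_V$ be the image of $\tilde b_V$, and let $a_U$ be $\Gamma$ times the image of $\tilde a_U$. The error in (15) increases by at most $C\Gamma\log n/\sqrt n$, which proves the lemma. ∎

*Proof of Theorem 3.* Index the coordinates of $x$ by $\mathcal U$. Under $\mathbf P_U$, let

$$z=\pm\,\mathrm{col}[e_U,b_V],$$

where $V$ is uniform among the $D$ members of $\mathcal V$ containing $U$, and the sign is independent and equiprobable.

The zero estimate gives $v(I)\le1$. Estimate the coordinate $x_U$ by $a_U^*y$. Under $\mathbf P_U$ the absolute error is at most $\delta$. Under $\mathbf P_{U'}$ with $U'\ne U$ it is at most $\delta+\mathbf 1[U\subset V]$, and the event $U\subset V$ has probability at most $1/D$. Hence

$$
v(e_U^*)\le\eta^2,\qquad \eta=\delta+D^{-1/2}.
$$

Suppose that $g$ satisfies (3) for $A=I$ and for all $A=e_U^*$. Put $X_V=g^\circ(b_V)$, and let $(U,V)$ be a uniformly chosen pair with $U\subset V$. Apply (3) under $\mathbf P_U$, with $A=e_U^*$ and with $A=I$, and average over $U$. This gives

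$$
\mathbf E(1-e_U^*X_V)^2\le\rho\eta^2,\qquad \mathbf E\|e_U-X_V\|^2\le\rho .
$$

Given $V$, the index $U$ is uniform on $D$ coordinates. Therefore $\mathbf E\|X_V\|^2\ge D\,\mathbf E(e_U^*X_V)^2$. By Minkowski's inequality,

$$
1+\sqrt\rho\ \ge\ \big(\mathbf E\|X_V\|^2\big)^{1/2}\ \ge\ \sqrt D\,(1-\eta\sqrt\rho).
$$

Since $\eta\sqrt D\ge1$ and $D\ge4$,

$$
\sqrt\rho\ \ge\ \frac{\sqrt D-1}{1+\eta\sqrt D}\ \ge\ \frac1{4\eta}.
$$

Finally, $\eta^2\le C\,2^{\sqrt{\log n}}(\log^2n)/n$ by Lemma 3 and $D\ge n$. ∎

The same bound holds in a model where all $R_y$ are nonsingular. Add to $y$ an independent symmetric noise with covariance $\sigma^2I$ that vanishes with probability $1/2$. For small $\sigma$ we still have $v(I)\le1$ and $v(e_U^*)\le2\eta^2$. The risk of any $g$ under each modified $\mathbf P_U$ is at least half its former value, so only the constant $c$ changes.
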